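\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{Universal Non-linear Filters\\ for the Ergodic Control of Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an ensemble of agents is regulated by a broadcast signal, the long-run share of each agent should not depend on the initial conditions. Existing guarantees rest on contraction. We show that a non-linear filter can take its place. For every finite set of aggregate demands, we construct one deterministic, stable, first-order filter that changes the measurement arbitrarily little. It serves all finite-state ensembles with H\"older responses bounded away from zero, and all Lipschitz, locally controllable controllers of at most polynomial growth, whatever their order or gain. With this filter, a loop that is bounded in probability has an attractive invariant measure if and only if any two states can be steered arbitrarily close together. The memory of the filter can fade at any prescribed subexponential rate. This is sharp: no stable filter close to the identity has the same property if its memory fades exponentially.
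\end{abstract}

\section{Introduction}

A demand-response aggregator, a car park and a two-sided market all broadcast a signal to agents who respond at random, and adjust that signal according to a filtered measurement of the total demand. Contracts with individual agents can be written only if their long-run averages do not depend on how the system was started. This is guaranteed by unique ergodicity of the closed loop \cite{Fioravanti,Griggs,Marecek}.

Fioravanti et al.\ \cite{Fioravanti} prove unique ergodicity for stable linear filters and controllers. They also show that it fails for PI control with a moving-average filter and rational data. Kungurtsev et al.\ \cite{Kungurtsev} turn to non-linear elements. They require every mode of the loop to be globally stable, add a contraction condition, and ask for weaker assumptions. Incremental input-to-state stability is proposed in \cite{Marecek}. All these conditions follow the theory of iterated random functions (IRF) that contract on average \cite{Barnsley}. Results for finitely many maps without contraction, such as \cite{BQ,BRH,DD,DDZ}, concern independently chosen diffeomorphisms with algebraic structure or hyperbolicity. A feedback loop need not have any of these features.

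Here we treat the non-linear filter as a means of obtaining ergodicity. Call a filter \emph{universal} if, in every loop satisfying the assumptions of Sections~\ref{s:loop} and~\ref{s:tools}, the two evident necessary conditions for an attractive invariant measure are also sufficient. These conditions are that the state is bounded in probability and that any two states can be steered close together. We prove three results about stable filters whose output is close to their input.
\begin{itemize}
\item There is a universal filter made of a first-order linear system and a continuous output map. Its memory can fade at any subexponential rate (Theorem~\ref{t:main}). It depends neither on the controller nor on the responses, and a single agent is enough.
\item Suppose that the order of the controller, its controllability index and a lower bound on the probabilities are given in advance. Then an exponentially stable filter with any finite degree of smoothness serves all such loops, whatever their gains (Theorem~\ref{t:smooth}).
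\item No filter with exponentially fading memory is universal, even among loops in which every mode has a globally attracting equilibrium (Theorem~\ref{t:converse}).
\end{itemize}
With the universal filter, one stable mode suffices for a locally controllable controller on a compact state space, even if the other modes are chaotic. A stabilising PI controller gives a uniquely ergodic loop.

It is classical that controllability yields ergodicity in the presence of noise with a density \cite[Chapter~7]{MT}, and we use the associated coupling argument, as in \cite{HM,Shirikyan}. Our loop has no such noise. The agents supply a bounded number of random bits per step, and the controller may expand distances at a far higher rate. The filter therefore has to reuse those bits. We borrow the way to do this from pseudorandomness against bounded memory \cite{Maurer,NZ}. At precision $2^{-b}$, a controller of order $n$ holds about $nb$ bits. A longer record of past demands is thus mostly unknown to it, and can be hashed repeatedly into numbers that look uniform. The work lies in doing this at all precisions with one time-invariant filter, and in eventually coupling the records as well.

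\section{The Closed Loop as an IRF}\label{s:loop}

Fix a set $\D\subset\R$ of $M\ge2$ aggregate demands, with $M$ finite. Fix an accuracy $\varepsilon>0$ below a quarter of the least gap in $\D$. Put $\U_c=\{u\in\R:\dist(u,\D)\le c\}$. Vectors carry the maximum norm.

We use the model of \cite{Fioravanti,Kungurtsev} with finite-state agents. Their joint state $a(k)$ lies in a finite set $\mathbb A$. The aggregate demand is $y(k)=y(a(k))$, where $y$ maps $\mathbb A$ onto $\D$. The filter and the controller are
\begin{align}
s(k+1)&=\mathcal W_f(s(k),y(k)), & \hat y(k)&=\mathcal H_f(s(k),y(k)),\\
x(k+1)&=\mathcal W_c(x(k),\hat y(k)), & \pi(k)&=\mathcal H_c(x(k),\hat y(k)).
\end{align}
All four maps are continuous. The state $s$ lies in a compact metric space, and $x$ lies in a closed set $\X_c\subseteq\R^n$. The reference value is absorbed into the controller. Given the history up to time $k$, the agents move to $b\in\mathbb A$ with probability $Q(a(k),b;\pi(k))$. For independent agents, $Q$ is the product of their response functions. We assume throughout:
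\begin{itemize}
\item[(A)] the functions $Q(a,b;\cdot)$ are H\"older continuous and bounded below by some $\delta>0$.
\end{itemize}
Thus every value of the next demand has conditional probability in $[\delta,1-\delta]$.

The state $X=(a,s,x)$ is an IRF with state-dependent probabilities. It is a Feller chain, whose kernel we denote by $\mathbf P$. We use the maximum of the metrics on the three factors, with the discrete metric on $\mathbb A$. An invariant probability measure $\mu$ is \emph{attractive} if $\mathbf P^k(X,\cdot)\to\mu$ weakly for every $X$. It is then the only one.

By Breiman's martingale argument \cite{Breiman}, almost surely every weak limit of the empirical measures of a Feller chain is invariant. If $\mu$ is attractive, time averages of bounded continuous functions therefore converge to their $\mu$-means on almost every trajectory with tight empirical measures. Tightness is automatic when $\X_c$ is compact.

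\begin{definition}
The loop is \emph{bounded in probability} if $\{\mathbf P^k(X,\cdot)\}_k$ is tight for every $X$. It is \emph{synchronisable} if, for any two states and any $\rho>0$, there are two sequences of moves of the agents, of equal length, that bring the states within distance $\rho$.
\end{definition}

An attractive measure implies both properties, since two trajectories will be near any point of its support with positive probability. By (A), synchronisability does not depend on $Q$. For the converse we need a form of the asymptotic strong Feller property of \cite{HM}:
\begin{itemize}
\item[(M)] For every compact set $\mathcal K$ of states and every $\eta>0$, there is $\rho>0$ with the following property. If $X,X'\in\mathcal K$ are within distance $\rho$, then there are numbers $\vartheta_k\to0$ and couplings $(X_k,X_k')$ of $\mathbf P^k(X,\cdot)$ and $\mathbf P^k(X',\cdot)$ such that $\limsup_k\PP(\dist(X_k,X'_k)>\vartheta_k)\le\eta$.
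\end{itemize}

\begin{proposition}\label{p:ergodic}
Assume {\rm(M)}. If the loop is bounded in probability and synchronisable, it has an attractive invariant measure. If $\X_c$ is compact, the loop has finitely many ergodic measures, whether or not it is synchronisable.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. By (M) and local compactness, there is an open neighbourhood $\mathcal N$ of the diagonal on which
\begin{equation}\label{e:asf}
\limsup_k|\mathbf P^k\varphi(X)-\mathbf P^k\varphi(X')|\le\eta
\end{equation}
for all Lipschitz $\varphi$ with values in $[0,1]$.

Run two independent copies of a synchronisable loop. The probability of reaching $\mathcal N$ is positive and lower semicontinuous in the initial pair, so it is bounded below on compact sets. By tightness, the pair almost surely visits some compact set infinitely often. L\'evy's zero--one law shows that it reaches $\mathcal N$ almost surely. The strong Markov property now gives \eqref{e:asf} for all pairs, and $\eta$ is arbitrary. An invariant measure exists by tightness and the Feller property. Integrating over $X'$ shows that it is attractive.

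If the supports of two ergodic measures $\mu,\mu'$ contain a pair in $\mathcal N$, then \eqref{e:asf} and the ergodic theorem give $|\mu(\varphi)-\mu'(\varphi)|\le\eta$ for all $\varphi$ as above. The measures are then not mutually singular, so they are equal. On a compact space, distinct supports are therefore uniformly separated, and there are finitely many.
\end{proof}

\section{Stable Filters and Controllable Controllers}\label{s:tools}

\begin{definition}
A filter is \emph{stable} if two of its trajectories with the same input approach each other, uniformly in the input and the initial states. Its \emph{memory} $\beta_f(k)$ is the largest difference between the outputs of two such trajectories at time $k$. It is \emph{$\varepsilon$-transparent} if $|\hat y-y|\le\varepsilon$ always.
\end{definition}

\begin{definition}\label{d:adm}
A controller with inputs in $\U_{2\varepsilon}$ is \emph{admissible} if the following hold.
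\begin{itemize}
\item[(C1)] The maps $\mathcal W_c,\mathcal H_c$ are Lipschitz, and $|x(k)|\le C(1+|x(0)|)(1+k)^C$ for some $C$ and all inputs.
\item[(C2)] (Local controllability.) There are an \emph{index} $\kappa\ge1$ and a constant $C$ with the following property. Write $\Psi(x,u)$ for the state reached from $x$ under $u=(u_1,\dots,u_\kappa)$. Whenever $|x-x'|\le1/C$, there is an injective Borel map $\Theta:\U_\varepsilon^\kappa\to\U_{2\varepsilon}^\kappa$ such that, for all $u$ and all Borel sets $A$,
\[
\Psi(x',\Theta(u))=\Psi(x,u),\qquad |\Theta(u)-u|\le C|x-x'|,\qquad \vol\Theta(A)\ge(1-C|x-x'|)\vol A .
\]
\end{itemize}
An $\varepsilon$-transparent filter is \emph{universal} if, with every admissible controller and every ensemble satisfying (A), the loop has an attractive invariant measure whenever it is bounded in probability and synchronisable.
\end{definition}

Condition (C2) says that a small error in the state can be absorbed into a small change of the input. It involves no contraction.

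\begin{proposition}\label{p:examples}
With a Lipschitz output map, the following controllers are admissible:
\begin{itemize}
\item[(i)] controllable linear systems with spectral radius at most one;
\item[(ii)] recursions $\xi(k+1)=S\big(f(\xi(k),\dots,\xi(k-n+1))+\hat y(k)\big)$ with $f,S$ Lipschitz and $S$ bounded;
\item[(iii)] systems on a compact invariant set $\X_c$ that are $C^2$ near $\X_c\times\U_{2\varepsilon}$ and for which $J=\partial_u\Psi$ is everywhere surjective for some $\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
Condition (C1) is clear. In (i), take $\Theta$ to be a translation. In (ii), correct each of $n$ successive inputs by the difference between the two values of $f$. Each correction depends only on earlier inputs, so $\Theta$ is injective and preserves volume. In (iii), solve $\Psi(x',u+J(x,u)^\top\zeta)=\Psi(x,u)$ for $\zeta(u)$ by the implicit function theorem. Both $\zeta$ and $\partial_u\zeta$ are $O(|x-x'|)$, uniformly by compactness. Take $\Theta(u)=u+J^\top\zeta$.
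\end{proof}

The filter is built from three parts. The first stores the demands. Choose a bijection $\iota:\D\to\{0,\dots,M-1\}$ and put $\lambda=1/(4M)$. The \emph{register of order $m$} is the system on $[-M,M]^m$ given by
\begin{equation}\label{e:register}
s(k+1)=R_{y(k)}(s(k)),\qquad R_y(s)=(\iota(y)-\lambda s_m,\ s_1,\dots,s_{m-1}).
\end{equation}
The $m$th power of its linear part is $-\lambda I$, so it is exponentially stable.

\begin{lemma}\label{l:register}
For every $f:\D^K\to\R$ there is a smooth $\tilde f:\R^m\to\R$ such that $\tilde f(s(k))=f(y(k-K),\dots,y(k-1))$ for all $k\ge K$ and all initial states. Its values lie in the convex hull of zero and the values of $f$, and $\|\tilde f\|_{C^p}\le C_{p,m}\lambda^{-pK/m}\max|f|$.
\end{lemma}

\begin{proof}
Suppose that two inputs differ among their last $K$ symbols. Just after the latest difference, the first coordinates differ by at least $1-2M\lambda=1/2$. This difference is shifted along and multiplied by $-\lambda$ once every $m$ steps. The sets of states belonging to distinct words are therefore $\frac12\lambda^{K/m}$ apart. Assign the values of $f$ to their $\frac18\lambda^{K/m}$-neighbourhoods, assign zero elsewhere, and mollify at half that scale.
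\end{proof}

The other two parts operate on a sequence of scales. Take integers $\omega_j\ge2$ with $\omega_j\le\omega_{j+1}\le\omega_j+1$, and set
\begin{equation}\label{e:scales}
\ell_j=\prod_{i<j}\omega_i,\qquad o_j=\sum_{i<j}\omega_i,\qquad \tau_j=\ell_j^3,\qquad \Delta_j=\ell_j^6,\qquad T_j=\ell_j^7,\qquad \sigma_j=2^{-T_{j-3}} .
\end{equation}
Here $i\ge0$, and $\sigma_j$ is used only for $j\ge3$. Since $\omega_j=O(j)$ and $\ell_j\ge2^j$, for every fixed integer $i$ we have
\begin{equation}\label{e:orders}
o_j=\ell_j^{o(1)},\qquad \ell_{j+i}=\ell_j^{1+o(1)},\qquad \log(1/\sigma_j)=\ell_j^{7-o(1)},\qquad \sigma_{j+1}\le\sigma_j^{128}.
\end{equation}
Comparisons between the scales below follow from \eqref{e:orders} for large $j$.

A stable filter cannot keep a clock, so the second part reads one off the demands. It is a causal version of the ruling sets of \cite{AGLP}.

\begin{lemma}\label{l:markers}
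There is a time-invariant rule that assigns to each $y\in\D^\Z$ sets $\Z\supseteq E_0\supseteq E_1\supseteq\cdots$ such that:
\begin{itemize}
\item[(i)] the gaps of $E_j$ are $O(\ell_j^5)$, and whether $t\in E_j$ depends only on the last $O(\ell_j^5)$ symbols up to time $t$;
\item[(ii)] if $t,t'\in E_j$ and $0<t-t'\le2\tau_j$, then $y(t-i)=y(t'-i)$ for $0\le i<\ell_j^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from $E_{j-1}$, with $E_{-1}=\Z$. Perform one round for each $0\le i<\ell_j^2$ and $c\in\D$. In that round, delete every remaining $t$ with $y(t-i)\ne c$ for which some remaining $t'\in[t-2\tau_j,t)$ has $y(t'-i)=c$. The points left at the end satisfy (ii). Each such $t'$ survives its round, so a round adds at most $2\tau_j$ to the largest gap. It also looks back only $2\tau_j$ further. Summing over the $M\ell_j^2$ rounds and over the earlier levels gives (i).
\end{proof}

For $t\in E_j$, let $t^-$ be the preceding point of $E_j$. We call $t$ a \emph{$j$-marker} if $t-t^->2\tau_j$.

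The third part is a randomness extractor, obtained by the usual counting argument \cite{CG,NZ}. Let
\[
\mathbb G_j=\big(\sigma_{j+2}\Z\cap[0,\sigma_j)\big)^{\omega_j},\qquad K_j=2^{(\omega_j+1)T_{j-1}},\qquad e_j=\exp(-\ell_j^2).
\]
Distances between distributions are in total variation.

\begin{lemma}\label{l:extractor}
For large $j$ there is a map $\Ext_j:\D^{T_j}\times\D^{\tau_j}\to\mathbb G_j$ with the following property. Let the key $Y$ have atoms of mass at most $1/K_j$, and let the independent seed $V$ have atoms of mass at most $e_j^4$. Then the conditional law of $\Ext_j(Y,V)$ given $V$ has expected distance at most $2e_j$ from the uniform law.
\end{lemma}

\begin{proof}
Choose all values of the map independently and uniformly. Fix a set of $K_j$ keys. Call a seed bad if it sends the uniform law on this set further than $e_j$ from the uniform law on $\mathbb G_j$. By Hoeffding's inequality, each seed is bad with probability at most $2^{|\mathbb G_j|}\exp(-2e_j^2K_j)$, independently of the others. Put $F=\lceil e_j^{-3}\rceil$. The probability that some set of keys has $F$ bad seeds is at most
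\[
\exp\big(K_jT_j\log M+F(\tau_j\log M+|\mathbb G_j|)-2e_j^2K_jF\big).
\]
This is less than one, because $e_j^2F>T_j\log M$ and $e_j^2K_j>\tau_j\log M+|\mathbb G_j|$. Choose a map outside this event. For keys uniform on a set of size $K_j$, the expected distance is at most $e_j+(F-1)e_j^4\le2e_j$. Every permitted law of $Y$ is a mixture of such laws.
\end{proof}

\section{Main Results}

\begin{thm}\label{t:main}
Let $\beta(k)\in(0,1)$ satisfy $k^{-1}\log\beta(k)\to0$. There is a continuous $g:[-M,M]\to[0,\varepsilon]$, depending only on $\D$, $\varepsilon$ and $\beta$, such that the stable filter
\begin{equation}\label{e:filter}
s(k+1)=\iota(y(k))-\frac{s(k)}{4M},\qquad \hat y(k)=y(k)+g(s(k))
\end{equation}
has memory $O(\beta(k))$ and is universal. For every admissible controller and every ensemble satisfying {\rm(A)}:
\begin{itemize}
\item[(i)] the loop has property {\rm(M)};
\item[(ii)] it has an attractive invariant measure if and only if it is bounded in probability and synchronisable;
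\item[(iii)] it has finitely many ergodic measures if $\X_c$ is compact.
\end{itemize}
\end{thm}

The filter adds short bursts of size $\sigma_j$ to the measurement. We use the bursts of level $j$ to keep two copies of the loop together. From time to time, level $j$ falls silent for long enough to forget its key. Level $j+1$ then takes over, and when level $j$ resumes, its output is the same in both copies.

\begin{proof}
By Proposition~\ref{p:ergodic}, it suffices to construct the filter and prove (i).

\medskip\noindent\textbf{Step 1: the filter.}
Fix $y^*\in\D$. Say that a \emph{$j$-run ends at $u$} if the last $\ell_j$ demands up to time $u$ all equal $y^*$. A $j$-marker $t$ is \emph{active} if no $j$-run ends in $[t-2T_j,t^-]$. Put $U_j(t)=\Ext_j(Y,V)$, where $V$ consists of the last $\tau_j$ demands up to time $t$, and $Y$ of the $T_j$ demands before those.

For each active $j$-marker $t$, let $d_j(k)$ run through the coordinates of $U_j(t)$ at the times
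\[
t+o_j\le k<t+o_{j+1}.
\]
This is the \emph{burst} of $t$. At all other times put $d_j(k)=0$. For large $j$, bursts of level $j$ are disjoint, and $d_j(k)$ is a function of $y(k-3T_j),\dots,y(k-1)$. Lemma~\ref{l:register} with $m=1$ gives a function $g_j$ with values in $[0,\sigma_j]$ such that $g_j(s(k))=d_j(k)$ for $k\ge3T_j$. Set $g=\sum_{j\ge j_0}g_j$, with $j_0$ so large that these facts hold and $\sum_{j\ge j_0}\sigma_j\le\varepsilon$.

If $3T_{j-1}\le k<3T_j$, then
\[
\beta_f(k)\le2\sigma_j\le2\cdot2^{-k/(3\omega_j^{21})}.
\]
Let $\omega_j\to\infty$ so slowly that $3\omega_j^{21}\le\inf_{k\ge j}k/\log_2(1/\beta(k))$ for large $j$. Then $\beta_f=O(\beta)$.

Now fix a controller, an ensemble and a compact set $\mathcal K$ of initial states. Constants and the meaning of ``large $j$'' may depend on these. The only further use of $\omega_j\to\infty$ is that, for large $j$,
\begin{equation}\label{e:omega}
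\omega_j\ge\kappa,\qquad \delta\omega_{j-1}\ge3\log(1/\delta),\qquad \delta\omega_{j-1}^7\ge4\log M+n+\omega_j+3 .
\end{equation}
To define the sets $E_j$ along a trajectory, extend its demands to negative times by $y^*$. Let $S_j$ be the first time $u\ge\ell_j$ at which a $j$-run ends, and put $h_j=\delta^{-2\ell_j}$. The $S_j$ are almost surely finite and increase with $j$. By (A) and \eqref{e:omega},
\begin{equation}\label{e:runs}
p_j:=2\delta^{\ell_{j-1}}+(1-\delta^{\ell_j})^{\lfloor h_j/\ell_j\rfloor}\ \ge\ \PP\big(S_j\notin(2h_{j-1},h_j]\big),\qquad \sum_jp_j<\infty .
\end{equation}
Fix a large starting level $J$. A \emph{stage} is a pair of integers $(t,j)$ with $j\ge J$ and $2h_{j-2}<t\le2h_j$. At a stage we have $t>10T_{j+1}$. From time $t-\tau_j$ on, the terms $g_i(s(k))$ with $i\le j+1$ therefore equal $d_i(k)$, whatever the initial state.

\medskip\noindent\textbf{Step 2: short horizons.}
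By (C1) and \eqref{e:orders}, over at most $\ell_j^{13/2}$ steps the controller amplifies errors in its initial state and its inputs by a factor of at most
\begin{equation}\label{e:amplify}
\exp\big(O(\ell_j^{13/2})\big)=\sigma_j^{-o(1)} .
\end{equation}
Call two histories up to a time $u\ge3T_j$ \emph{$j$-close} if $a(u)=a'(u)$, $|x(u)-x'(u)|\le\sigma_j$, and the terms $d_i(k)$ with $i<j$ and $k\ge u$ coincide whenever the demands after $u$ do.

Along equal continuations of such histories, the inputs of the controller differ by at most $2\sigma_j$. For $\ell_j^{13/2}$ steps, its states and outputs then stay within $\sigma_j^{1/2}$. Since $Q$ is H\"older, the moves of the agents during these steps can be coupled to be equal, except with probability $e_j$.

\medskip\noindent\textbf{Step 3: a burst is nearly uniform.}
Fix a stage $(t,j)$ and put $t_0=t-\tau_j$. Let $Z$ consist of
\begin{itemize}
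\item the numbers $\min(S_{j-1},t_0+1)$ and $\min(S_j,t_0+1)$;
\item the state $a(t_0)$ and the demands on $[t-4T_{j-1},t_0]$;
\item the cell containing $x(t_0)$ in a grid of mesh $\sigma_{j+2}=2^{-T_{j-1}}$.
\end{itemize}
Let $\Phi=(a(k))_{t_0<k\le t+\Delta_j}$, and call $O=(Z,\Phi)$ the \emph{observation}. We claim that
\begin{equation}\label{e:uniform}
\EE\,\big\|\operatorname{Law}(U_j(t)\mid O)-\operatorname{Unif}(\mathbb G_j)\big\|\le5e_j .
\end{equation}

By (C1), $\log(1+|x(t_0)|)=O(\ell_j)$. Hence $Z$ takes at most $W=\exp((4\log M+n+1)T_{j-1})$ values. Except with probability $\exp(-T_{j-1})\le e_j$, the value it takes has probability at least $\exp(-T_{j-1})/W$. Given such a value, the key $Y$ has atoms of mass at most
\[
(1-\delta)^{T_j}\,W\exp(T_{j-1})\le1/K_j ,
\]
by \eqref{e:omega}.

Any two histories up to $t_0$ with the same $Z$ are $j$-close. By Step 2, the law of $\Phi$ given the history is within $e_j$ of its law given one fixed history with that value of $Z$. Replace the former by the latter. Then $Y$ and $\Phi$ are conditionally independent given $Z$. The seed is a function of $\Phi$, and its conditional atoms have mass at most $(1-\delta)^{\tau_j}\le e_j^4$. By Lemma~\ref{l:extractor}, $(O,U_j(t))$ is now within $3e_j$ of $O$ paired with an independent uniform variable. Undoing the replacement in both laws costs $2e_j$ and proves \eqref{e:uniform}.

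\medskip\noindent\textbf{Step 4: the bursts to be used.}
A \emph{slot} of a trajectory is a pair $(t,j)$ with
\[
j\ge J,\qquad t\in E_j,\qquad S_{j-1}\le t,\qquad t^-<S_j .
\]
Order slots and stages first by time and then by level. Because the sets $E_j$ are nested, the slots follow one another in a simple way. The first has level $J$ and is the first point of $E_J$ at or after $S_{J-1}$. If $t<S_j$, the slot after $(t,j)$ is the next point of $E_j$, at level $j$. If $t\ge S_j$, it is the first point of $E_{j+1}$ at or after $t$, at level $j+1$. In either case it occurs within $\ell_j^{5+o(1)}$ steps.

A slot $(t,j)$ is \emph{regular} if $t$ is a $j$-marker, $t\le2h_j$, and $2h_{j-2}<S_{j-1}\le h_{j-1}$. A regular slot is a stage, and its marker is active because $t^-<S_j$. Whether a stage is a slot, and whether it is regular, is determined by its observation $O$.

Let $F_{t,j}$ be the event that $(t,j)$ is a regular slot and the next slot is not regular. There are two ways for this to happen. First, the next slot may fail to be a marker. By Lemma~\ref{l:markers}(ii), a word of length $\ell_j^2$ ending in $[t,t+\Delta_j]$ then repeats an earlier one at a shift of at most $\Delta_j$. This has probability at most $2\Delta_j^2(1-\delta)^{\ell_j^2}$. Second, one of the inequalities may fail. This forces $S_j\notin(2h_{j-1},h_j]$, and on each trajectory it happens for at most one $t$ at level $j$. Therefore
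\begin{equation}\label{e:faults}
\sum_{\text{stages}}\PP(F_{t,j})\le\sum_{j\ge J}\Big(p_j+4h_j\Delta_j^2(1-\delta)^{\ell_j^2}\Big)\longrightarrow0\qquad(J\to\infty).
\end{equation}
The same estimates show that the first slot is regular with probability tending to one. Hence so are all the slots together.

Say that two trajectories are \emph{matched at $(t,j)$} if this is a regular slot of both, $S_{j-1}=S'_{j-1}$, and, with $B=t+o_j$,
\begin{equation}\label{e:match}
\begin{gathered}
a(B)=a'(B),\qquad |x(B)-x'(B)|\le\sigma_j^2,\\
y=y'\ \text{ on }\ \big[\max(t-4T_{j-1},\,S_{j-1}-3T_{j-2}),\ B\big].
\end{gathered}
\end{equation}

Matched histories up to $B$ are $j$-close. Indeed, at least the last $3T_{j-2}$ demands agree, which settles the levels up to $j-2$. Level $j-1$ is also settled if the maximum in \eqref{e:match} is its first term. Otherwise the demands agree from $S_{j-1}-3T_{j-2}$ on. A burst of level $j-1$ that reaches time $B$ or later comes from a marker $t'>t$, and these markers are the same along equal continuations. The predecessor of $t'$ in $E_{j-1}$ is at least $t\ge S_{j-1}$. So $t'$ is inactive in both trajectories if $t'\le S_{j-1}+2T_{j-1}$. For later $t'$, both its activity and its burst depend only on demands after $S_{j-1}-\ell_{j-1}$, and these agree.

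\medskip\noindent\textbf{Step 5: passing a match to the next slot.}
Let $\PP,\PP'$ be the laws of the trajectories from two states in $\mathcal K$. A pair of trajectories \emph{succeeds} at a stage if both have the same first slot at or after that stage, and they are matched there. Given any coupling of $\PP$ and $\PP'$, we construct another whose probability of success at the stage after $(t,j)$ is at least the old probability at $(t,j)$, less
\begin{equation}\label{e:loss}
12e_j+\PP(F_{t,j})+\PP'(F_{t,j}).
\end{equation}
We alter only trajectories for which $(t,j)$ is a slot. Pairs that succeed through a later slot are unaffected, so we need only follow the pairs matched at $(t,j)$.

First, resample each altered trajectory after time $B$ from its conditional law given its history. By Steps 2 and 4, for matched pairs this can be done so that $a=a'$ on $[B,t+\Delta_j]$, except with probability $e_j$.

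Second, resample each altered trajectory in full from its conditional law given its observation, drawing the burst $U=U_j(t)$ first. Both operations preserve the marginals. We are free to choose the joint law of the two bursts given $(O,O')$, and we do so as follows.

Choose a point of $\X_c$ in the cell recorded in $O$. Run the controller from this point over $[t_0,B)$ with the input $y+\sum_{i<j}d_i$, and call the result $\hat x$. It is a function of $O$. Since $t$ is a marker and $E_{j+1}\subseteq E_j$, the only burst of level $j$ or $j+1$ that meets $[t_0,B+\omega_j)$ is $U$. The higher levels add up to at most $2\sigma_{j+2}$. By \eqref{e:amplify}, every trajectory with observation $O$ thus satisfies
\begin{equation}\label{e:reference}
|x(B)-\hat x|\le\sigma_{j+2}^{1-o(1)} .
\end{equation}
Define $\hat x'$ in the same way. Applying \eqref{e:reference} to the matched pair before the second resampling gives $|\hat x-\hat x'|\le2\sigma_j^2$.

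Let $v$ be the common vector of inputs $y+\sum_{i<j}d_i$ on $[B,B+\kappa)$, and let $\xi$ be uniform on the cube $v+[0,\sigma_j)^\kappa\subseteq\U_\varepsilon^\kappa$. Take the map $\Theta$ of (C2) for $\hat x,\hat x'$. The point $\Theta(\xi)$ leaves the cube with probability $O(\sigma_j)$, and its density is at most $1+O(\sigma_j^2)$ times the uniform density. So there is a uniform point $\xi'$ of the cube that equals $\Theta(\xi)$ except with probability $O(\sigma_j)\le e_j$. Round $\xi-v$ and $\xi'-v$ down to $\sigma_{j+2}\Z$, and append the same $\omega_j-\kappa$ independent uniform grid coordinates to both. This gives two uniform elements of $\mathbb G_j$. By \eqref{e:uniform}, we can take the two bursts equal to them at a total cost of $10e_j$.

Outside the exceptional events, $\Psi(\hat x,\xi)=\Psi(\hat x',\xi')$. Together with \eqref{e:reference}, this gives
\[
|x(B+\omega_j)-x'(B+\omega_j)|\le\sigma_{j+2}^{1-o(1)} .
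\]
The second resampling has preserved $S_{j-1}$, the agreement of the demands in \eqref{e:match}, and the agreement of the agents up to $t+\Delta_j$. Since $t^-<S_j,S_j'$, the two trajectories have the same next slot, and $S_j=S_j'$ if either is at most $t$. Outside the events $F_{t,j}$, that slot is regular. We check that they are matched there.

\emph{Case $t<S_j$.} Until the next burst of level $j$, the inputs differ by at most $2\sigma_{j+1}$. At its start the controller states are within $\sigma_{j+1}^{1-o(1)}\le\sigma_j^2$. The demands agree on the required interval.

\emph{Case $t\ge S_j$.} All $j$-markers in $(t,t+\Delta_j]$ are inactive. Until the next burst of level $j+1$, the inputs therefore differ by at most $2\sigma_{j+2}$. At its start the controller states are within $\sigma_{j+2}^{1-o(1)}\le\sigma_{j+1}^2$. It suffices for the demands to agree from $S_j-3T_{j-1}$ on. They do, because $S_j>t^-\ge t-T_{j-1}$ and, by regularity, $S_j-S_{j-1}>h_{j-1}\ge3T_{j-1}$.

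This proves the claim.

\medskip\noindent\textbf{Step 6: conclusion.}
There are at most $2h_j$ stages of level $j$, and $\sum_jh_je_j<\infty$. Given $\eta>0$, use \eqref{e:faults} to choose $J$ so that the losses \eqref{e:loss} add up to less than $\eta/4$, and so that all slots are regular with probability at least $1-\eta/4$.

Now let $X,X'\in\mathcal K$ be sufficiently close. By uniform continuity of $g$, we can couple the two loops over the fixed horizon $3h_J$ so that, except with probability $\eta/4$, the agents move identically and $|x-x'|\le\sigma_J^2$. The pair then succeeds at the first stage, provided that the first slot is regular.

Let $k$ be large and put $k'=k-\lceil(\log k)^6\rceil$. Apply Step 5 to the finitely many stages with $t<k'$, in order. With probability at least $1-\eta$, the resulting pair succeeds at the next stage and all slots of its first trajectory are regular. The pair is then matched at the first slot $(t,j)$ with $t\ge k'$. Regularity and the bound on the gaps give $\ell_j=(\log k)^{1+o(1)}$ and $t+o_j\le k'+(\log k)^{5+o(1)}\le k$.

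Resample both trajectories after the stopping time $t+o_j$, and use Step 2 for the remaining $k-t-o_j\le\ell_j^{13/2}$ steps. Except with a further probability $e_j$, at time $k$ the agents agree, the controllers are within $\sigma_j^{1/2}$, and the last $3T_{j-2}$ demands agree. The last fact makes the filter states close. Since $j\to\infty$ with $k$, this proves (M).
\end{proof}

The output map in Theorem~\ref{t:main} is only continuous. If the complexity of the loop is bounded in advance, the filter can be smooth and exponentially stable. No bound on the gains is needed.

\begin{thm}\label{t:smooth}
Fix positive integers $n,\kappa,p$ and a number $\delta>0$. There are an order $m$ and a $C^p$ function $g:\R^m\to[0,\varepsilon]$ with the following property. With the register \eqref{e:register} and the output $\hat y=y+g(s)$, conclusions {\rm(i)--(iii)} of Theorem~\ref{t:main} hold for all admissible controllers of order at most $n$ and index at most $\kappa$, and all ensembles satisfying {\rm(A)} with this $\delta$.
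\end{thm}

\begin{proof}
Take $\omega_j$ equal to a constant $\omega$ that satisfies \eqref{e:omega}, and realise the functions $d_j$ on a register of order $m$. By Lemma~\ref{l:register},
\[
\|g_j\|_{C^p}\le C_{p,m}\,2^{-T_j/\omega^{21}}(4M)^{3pT_j/m}.
\]
This is summable if $m>3p\,\omega^{21}\log_2(4M)$. The rest of the preceding proof is unchanged.
\end{proof}

Some restriction on the controllers is unavoidable in Theorem~\ref{t:smooth}. A large enough controller can carry an internal model of an exponentially fading filter and cancel its effect.

\begin{thm}\label{t:converse}
No stable $\varepsilon$-transparent filter with memory $O(\gamma^k)$, $0<\gamma<1$, is universal. More precisely, for each such filter there are an admissible $C^2$ controller on a compact set and an ensemble satisfying {\rm(A)} such that:
\begin{itemize}
\item[(i)] under every constant demand, the filter and controller have a globally attracting equilibrium, so the loop is synchronisable;
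\item[(ii)] the loop has two invariant measures with different mean demands.
\end{itemize}
\end{thm}

\begin{proof}
By stability, every left-infinite sequence $w$ of demands determines a state $s(w)$ of the filter and a state $z(w)$ of the register \eqref{e:register}, both continuous in $w$. For $y\in\D$, write $\mathcal H_f(s(w),y)-y$ as a telescoping sum whose $K$th term depends on the last $K$ symbols and is $O(\gamma^K)$. Choose $m$ with $\gamma\lambda^{-2/m}<1$. Lemma~\ref{l:register} then gives functions $G_y$ of finite $C^2$ norm such that
\[
G_y(z(w))=\mathcal H_f(s(w),y)-y .
\]

The controller has state $(z,v)\in[-M,M]^m\times[-7,7]$, with $z_1$ restricted to lie within $1/3$ of $\iota(\D)$. For an input $u\in\U_{2\varepsilon}$, let $y$ be the nearest point of $\D$, and set
\[
e=b\,(u-y-G_y(z)),\qquad z^+=R_y(z)+(e,0,\dots,0),\qquad v^+=\theta\tanh v+e,\qquad \pi=v .
\]
Here $\theta=3/4$ if $|z_1-\iota(y)|\le1/3$, which means that the demand repeats the previous one, and $\theta=6$ otherwise. Take $b>0$ so small that $|e|\le1/12$ and that, for each fixed input, $z\mapsto z^+$ contracts a norm adapted to the register. The state space is then invariant. Both $y$ and $\theta$ are locally constant, so the controller extends to a $C^2$ system on a neighbourhood.

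In the linearised system, the variations of $e$ can be prescribed freely. Consider $m+1$ steps. The last $m$ variations produce any variation of $z$. The sequence $(1,0,\dots,0,\lambda)$ leaves $z$ unchanged and increases $v$, because $\partial_v(\theta\tanh v)>0$. Thus $\partial_u\Psi$ is surjective, and the controller is admissible by Proposition~\ref{p:examples}(iii).

Under a constant demand, let $w$ be the corresponding constant sequence. The filter converges to $s(w)$. By contraction $z\to z(w)$, and so $e\to0$. After one step $\theta=3/4$, whence $v\to0$. This proves (i).

Take one agent that chooses each demand with probability $1/M$, except that the largest and smallest demands have probabilities $(1+\pi/100)/M$ and $(1-\pi/100)/M$. All these probabilities are positive and at most $2/3$. The compact set where $(s,z)=(s(w),z(w))$ for some $w$ is invariant, and $e=0$ on it. Its subset $\{v=0\}$ is also invariant and carries an invariant measure.

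Now start in the former set with $v(0)=1$. For $k\ge1$, the conditional mean of $1/\theta(k)$ given the history up to $k-1$ is at most $\frac23\cdot\frac43+\frac13\cdot\frac16=\frac{17}{18}$. That history determines $v(k)$. Since $1/\tanh v\le1+1/v$ for $v>0$,
\[
\EE\frac1{v(k+1)}\le\frac{17}{18}\Big(1+\EE\frac1{v(k)}\Big).
\]
Hence $\EE(1/v(k))$ is bounded, and a Ces\`aro limit of the laws is an invariant measure with $v>0$ almost surely. The mean demand increases strictly with $\pi=v$, which proves (ii).
\end{proof}

\section{Illustrations and Discussion}

The conditions of \cite{Kungurtsev} ask for a stable canonical trajectory in every mode, and for contraction in addition. With the universal filter and an admissible controller, one stable mode is enough.

\begin{corollary}
Use the filter \eqref{e:filter} with an admissible controller on a compact set. Suppose that the controller has a globally asymptotically stable equilibrium under some constant input $y\in\D$. Then, for every ensemble satisfying {\rm(A)}, the loop has an attractive invariant measure. The average demand of each agent converges almost surely to a limit that does not depend on the initial state.
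\end{corollary}

\begin{proof}
A constant sequence has $E_j=\Z$ and no markers. Under the constant demand $y$, we therefore have $\hat y(k)\to y$. The equilibrium attracts the compact state space uniformly, so the controller converges to it under this input as well. The loop is thus synchronisable, and Theorem~\ref{t:main} applies.
\end{proof}

Next, consider PI control, which motivated \cite{Fioravanti}. We read $\pi$ as a price and write
\[
x(k+1)=x(k)+\hat y(k)-r,\qquad \pi(k)=K_Ix(k)+K_P(\hat y(k)-r),\qquad K_I>0 .
\]

\begin{corollary}
Use the filter \eqref{e:filter} with this controller and an ensemble satisfying {\rm(A)}. Suppose that, from every state of the agents, the expected next demand is at most $r-2\varepsilon$ at all sufficiently high prices and at least $r+2\varepsilon$ at all sufficiently low ones. Then the conclusions of the preceding corollary hold, and the long-run aggregate demand is within $\varepsilon$ of $r$.
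\end{corollary}

\begin{proof}
The controller is admissible by Proposition~\ref{p:examples}(i). The process $|x(k)|$ has bounded increments and, above a fixed level, a conditional drift of at most $-\varepsilon$. Such a process has a uniformly bounded exponential moment \cite{Hajek}. So the loop is bounded in probability and $x(k)/k\to0$ almost surely. The average of $\hat y$ therefore tends to $r$.

The conditional drift of $x(k)^2$ is at most $C-2\varepsilon|x(k)|$. By the strong law for martingale differences bounded in $L^2$, the time averages of $|x(k)|$ are almost surely bounded. The empirical measures are thus tight.

It remains to prove synchronisability. Under prescribed moves of the agents, the dynamics commute with translations of $x$. Property (M) therefore gives a single $\rho>0$ such that any two states within distance $\rho$ can be steered arbitrarily close. Given any two states, apply equal moves until their components $(a,s)$ are within $\rho$. If $|x-x'|>\rho$, translate $x'$ towards $x$ until the difference is $\rho$, and choose moves that bring this auxiliary pair within $\rho/2$. Applied to the actual pair, the same moves reduce $|x-x'|$ by at least $\rho/2$, or bring it below $\rho$, and leave the other components within $\rho$. Finitely many repetitions complete the proof.
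\end{proof}

No arithmetic condition on the demands or the reference is needed. In particular, the corollary covers the rational data for which every moving-average filter with rational coefficients fails \cite[Corollary~8]{Fioravanti}.

These results describe what is possible within the model, and they are not yet a practical design. The extractors come from a counting argument, the proof uses exact real arithmetic at arbitrarily fine scales, and we give no rate of convergence. Agents with continuous demands are not covered.

\section{Conclusions}

For finite-state ensembles with positive H\"older responses and admissible controllers, one stable non-linear filter reduces the existence of an attractive invariant measure to boundedness in probability and a reachability condition. Its memory can fade at any subexponential rate, but no stable $\varepsilon$-transparent filter with exponentially fading memory can do the same. Two questions remain open. One is the least order of a smooth filter that serves all controllers of a given order. The other is whether the internal dynamics of many non-linear agents can play the part of the filter.

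\end{document}
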